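# The Price of Polluting Newcomers in Collaborative Regenerating Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative regenerating codes repair $t$ failed nodes together. Each newcomer downloads $\beta$ from each of $d$ helpers, exchanges data with the other newcomers, and stores $\alpha$, so that any $k$ nodes recover the file. Oggier and Datta bounded the capacity of such systems by a min-cut in which $b$ polluting newcomers weigh as much as $2b$ selfish ones. We show that pollution can cost strictly more. We consider deterministic zero-error functional repair over any prescribed finite number of generations, with honest helpers and one round of collaboration. For $k>t$ we prove a new upper bound, valid even for nonlinear codes that store uncorrected pollution. For $k=t+1$, $t\ge4b+3$, $d\ge5t$ and an explicit range of storage and bandwidth, a nonlinear code attains it. There the capacity lies below the min-cut by exactly $b(\alpha-d\beta)/(t-1)$, and the best linear codes lose exactly twice as much. For every $t\ge7$ there are parameters at which at least $t/2-3$ selfish newcomers per generation cost nothing, while one polluter lowers the capacity.

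**Keywords:** distributed storage, collaborative repair, Byzantine faults, resiliency capacity, polytope codes

## I. Introduction

A networked storage system must replace the redundancy that it loses through failures. Regenerating codes [1] reduce the traffic this requires, and collaboration among newcomers reduces it further [2], [3]. When all nodes are honest and repair is functional, min-cuts of an information flow graph describe the optimal trade-off.

Collaboration also lets one newcomer send wrong data to all the others. Oggier and Datta [4] bounded the capacity in the presence of selfish nodes, which send nothing, and of polluting nodes, which send wrong data. Their two bounds coincide when each polluter is replaced by two selfish nodes, as errors are replaced by erasures in classical coding theory.

This accounting misses a cost. If the newcomers download independent data, they cannot verify each other's messages, and the errors they accept occupy storage. If they download redundant data, they waste bandwidth. We quantify this dilemma for deterministic zero-error codes with honest helpers, in the model of Sections II and III. Our contributions are the following.

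(i) For $k>t$, we give an upper bound that holds for all such codes and can be strictly below the min-cut (Proposition 1).

(ii) For $k=t+1$, $t\ge4b+3$ and $d\ge5t$, we determine the capacity exactly in an explicit parameter range. In part of that range we also determine the selfish and linear capacities, and all three differ (Proposition 3). As $d\to\infty$ with $d\beta$ fixed, we obtain the capacity for all $\alpha\ge d\beta$ and all collaboration bandwidths (Corollary 1).

(iii) For $t<k<2t$, with many helpers, moderate storage and enough collaboration bandwidth, we determine the loss relative to the min-cut up to a factor that tends to $1$ when $b$ is fixed and $2t-k\to\infty$ (Proposition 4).

(iv) We show that no fixed number of selfish newcomers accounts for one polluter over all system parameters (Section VI).

## II. Collaborative regenerating codes in brief

A file of size $B$ is stored on $n\ge d+t$ nodes, each of capacity $\alpha$. A data collector must recover it from any $k\le d$ live nodes. In each *generation*, $t$ nodes fail and are replaced by a set $T$ of newcomers, served by a common set of $d$ surviving helpers.

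1. Each helper sends each newcomer a message of size $\beta$, computed from its content. We write $D_j$ for the download of newcomer $j$.
2. Each newcomer $j$ sends each other newcomer a message of size $\beta'$, computed from $D_j$.
3. Each newcomer $i$ stores a function $W_i$, of size $\alpha$, of what it has received.

Repair is functional, so $W_i$ need not equal the lost content. The *schedule* of failures and helpers is arbitrary and public. All maps are deterministic and may depend on the schedule so far. For a set $U$ of nodes we write $W_U=(W_i)_{i\in U}$, and similarly $D_U$.

## III. Byzantine faults model

In each generation, up to $b\ge1$ newcomers are *polluting*. They know everything, and may replace their messages in step 2 arbitrarily. Alternatively, up to $l$ newcomers are *selfish* and omit these messages. All other operations are performed correctly. This is the case of [4] without Byzantine live nodes, and it isolates the effect of collaboration.

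A size $B$ is *achievable* if, for every $L$ and $\varepsilon>0$, some code with file size $B-\varepsilon$ and budgets $\alpha+\varepsilon,\beta+\varepsilon,\beta'+\varepsilon$ permits error-free recovery throughout $L$ generations. The unit of data may depend on $L$ and $\varepsilon$. We denote the largest achievable sizes by $C_p(b)$ for polluters and $C_s(l)$ for selfish nodes. Restricting the encoding and repair maps to be linear over a finite field defines $C_{\rm lin}(b)\le C_p(b)$.

Put $h=t-2b$. The bound of [4], for both $C_s(2b)$ and $C_p(b)$, is

$$C_{\rm cut}=\min\sum_i u_i\min\Big\{\alpha,\ \Big(d-\sum_{j<i}u_j\Big)\beta+(h-u_i)^+\beta'\Big\},\tag{1}$$

where the outer minimum is over sequences with $1\le u_i\le t$ and $\sum u_i=k$. The positive part is not written in [4]. It is needed, since otherwise the expression can become negative for large $\beta'$.

We will use the standard *splitting argument*. Suppose that in two runs a set $U$ of newcomers has the same downloads, and that the messages prescribed for $U$ differ only at $2b$ senders outside $U$. Split these senders into two sets of size $b$. In the first run, let the first set send its messages of the second run. In the second run, let the second set send its messages of the first run. Then $W_U$ is the same in both runs.

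## IV. Upper bounds beyond the min-cut

### A. Effect of polluting newcomers

Call a code *pollution-free* if the stored contents never depend on what the polluters do. Exact repair codes are examples.

**Proposition 1.** *Let $k>t$, $1\le u\le k-t$ and $u+b<t$. Put $a=d-k+t+u$ and $\theta=1-1/\lfloor a/u\rfloor$. If $\alpha\ge a\beta$, then*

$$C_p(b)\le(k-t)\alpha+t(d-k+t)\beta-bu(\alpha-a\beta)\min\Big\{\frac1{t-u},\frac{\theta}{t-u-b}\Big\}.\tag{2}$$

*If $u+2b<t$, then linear codes and pollution-free codes obey this bound with $2b$ in place of $b$ on the right.*

*Proof.* Let the file $M$ be uniform, and put $q=\lfloor a/u\rfloor\ge2$ and $\rho=b/(t-u)$.

*The schedule.* Among the initial nodes, fix disjoint sets $A$ of size $d-a=k-t-u$, $A'$ of size $a-qu$, and $U_{1-q},\dots,U_0$ of size $u$ each. The helpers of generation $s\ge1$ are
$$A\cup A'\cup U_{s-q}\cup\dots\cup U_{s-1}.$$
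Generation 1 replaces any $t$ other nodes. Let $U_s$ consist of $u$ of the newcomers $T_s$. Generation $s+1$ replaces the $t$ nodes of $U_{s-q}\cup(T_s\setminus U_s)$.

Write $\bar H$ and $\bar I$ for entropy and mutual information conditioned on $W_A$. We define a randomized attack one generation at a time, and track
$$R_s=ta\beta-\bar H(D_{T_s}),\qquad J_s=u\alpha-\bar I(M;W_{U_s}).$$
These measure wasted bandwidth and wasted storage. Both are nonnegative, since $\bar H(D_j)\le a\beta$ and $\bar H(W_{U_s})\le u\alpha$.

*Step 1: each generation wastes one or the other.* Suppose the attack is defined before generation $s$, and drop the index $s$. For a $b$-set $E\subseteq T\setminus U$, the adversary draws a fresh $D'_E$ from the conditional law of $D_E$ given $(W_A,D_{T\setminus E})$. The nodes of $E$ compute their messages to $U$ from $D'_E$.

Let $W^\circ$ be what $U$ would store without this attack. The triples $(W_A,D_{T\setminus E},W_U)$ and $(W_A,D_{T\setminus E},W^\circ)$ have the same law. Also, $W_U$ is independent of $M$ given $(W_A,D_{T\setminus E})$. Hence
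$$\bar I(M;W_U)\le\bar I(D_{T\setminus E};W^\circ)\le(t-b)a\beta-\bar H(D_{T\setminus E}\mid W^\circ).$$

Han's inequality [5] says that a uniformly random subset, containing a fixed fraction of a family of random variables, has on average at least that fraction of their joint entropy. Applying it conditionally to the downloads in $T\setminus U$, we find an $E$ with
$$\begin{aligned}\bar H(D_{T\setminus E}\mid W^\circ)&\ge\bar H(D_U\mid W^\circ)+(1-\rho)\bar H(D_{T\setminus U}\mid D_U,W^\circ)\\&\ge(1-\rho)\bar H(D_T\mid W^\circ)\\&\ge(1-\rho)(ta\beta-R-u\alpha).\end{aligned}$$
The adversary uses this $E$. Since $\rho t-b=\rho u$, we get $\bar I(M;W_U)\le(1-\rho)(u\alpha+R)+\rho ua\beta$, that is,

$$J_s+(1-\rho)R_s\ge\rho u(\alpha-a\beta).\tag{3}$$

*Step 2: the two wastes add.* Let $s>q$ and $s-q\le j<s$. Let $Y_j$ be the messages from $U_j$ to $T_s$. If generation $s$ were run honestly, the $k$ nodes $A\cup U_j\cup T_s$ would determine $M$. So $M$ is a function of $(W_A,W_{U_j},D_{T_s})$. As $Y_j$ is both a function of $W_{U_j}$ and a part of $D_{T_s}$,
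$$\begin{aligned}B&\le H(W_A)+\bar I(M;W_{U_j})+\bar H(D_{T_s}\mid Y_j)\\&\le(k-t)\alpha-J_j+ta\beta-R_s-\bar H(Y_j).\end{aligned}$$
Subadditivity gives $\bar H(D_{T_s})\le\sum_j\bar H(Y_j)+(a-qu)t\beta$, so $\sum_j\bar H(Y_j)\ge qut\beta-R_s$. Put $\delta=(k-t)\alpha+t(a-u)\beta-B$. Averaging over $j$ yields

$$\delta\ge\frac1q\sum_{j=s-q}^{s-1}J_j+\theta R_s.\tag{4}$$

Sum (4) over $q<s\le L$, discard nonnegative boundary terms, and apply (3):
$$(L-q)\delta\ge\sum_{s=q+1}^{L-q}(J_s+\theta R_s)\ge(L-2q)\min\Big\{1,\frac\theta{1-\rho}\Big\}\rho u(\alpha-a\beta).$$
Letting $L\to\infty$ proves (2).

*The two restricted classes.* The proof only uses that the collector's view determines $M$ under one attack, whose sets $E$ are fixed in advance. We check that this remains true with $|E|=2b$.

For a linear code, the view is $\mathcal A M+\mathcal B e$, where $\mathcal A,\mathcal B$ are linear and $e$ lists the errors added to the messages. Suppose $(M,e)$ and $(M',e')$ give the same view. Write $e-e'=e_1-e_2$, where each of $e_1,e_2$ involves at most $b$ senders per generation. Then $(M,e_1)$ and $(M',e_2)$ give the same view, so $M=M'$.

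For a pollution-free code, $(D_{T\setminus E},D'_E)$ is the download for some file. By the splitting argument, that file gives the same $W_U$ as the true one. Thus the attack changes no stored content. ∎

### B. Two complementary bounds

**Proposition 2.** *If $k=t+1$ and $t\ge4b+1$, then*
$$C_p(b)\le d\beta+(h-1)\beta'+t(d-1)\beta\qquad\text{and}\qquad C_p(b)\le2hd\beta.$$

The first inequality is a term of (1). We include a proof that covers nonlinear codes.

*Proof.* Keep a set $U$ of newcomers of generation 1. Let generation 2 be helped by $U$ and by $d-|U|$ initial nodes.

If the first bound is exceeded, take $U=\{i\}$. By counting, two files agree on $D_i$, on the messages prescribed for $i$ from $h-1$ fixed newcomers, and on all messages from initial nodes in generation 2. Splitting makes $W_i$ equal in the two runs. An honest second generation then makes the $k$ nodes $\{i\}\cup T_2$ agree, a contradiction.

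If the second bound is exceeded, take $|U|=h$ and fix an $h$-set $U'\subseteq T_2$. Two files agree on $D_U$ and on the messages from initial nodes to $U'$. Splitting in both generations makes the $2h\ge k$ nodes $U\cup U'$ agree, again a contradiction. ∎

## V. Codes meeting the bounds

### A. Cores and taps

We use integer arithmetic and inner products, as in polytope codes [6], [7]. After rational approximation and scaling, all packet counts below are integers.

The file is a matrix $\Phi\in\{1,\dots,Q\}^{B\times N}$. A *packet* is a row $\lambda\Phi$ with an integer *coding vector* $\lambda$. The coding vectors will not depend on $N$ or $Q$, so a packet takes $N(\log Q+O(1))$ bits. A received packet outside the permitted range is replaced by zero.

Every node also stores $\Gamma=\Phi\Phi^{\mathsf T}$, which newcomers receive from their helpers. This takes $O(\log NQ)$ bits, which is negligible as $N,Q\to\infty$. It gives every node the true inner product $\mu\Gamma\lambda^{\mathsf T}$ of any two packets $\mu\Phi$ and $\lambda\Phi$.

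A *generic* combination is one whose coefficients are fresh indeterminates. For fixed $L$ we will need only finitely many nonzero minors to remain nonzero, so the indeterminates can finally be replaced by integers.

Each node has a *core* of $d\beta$ packets. An initial core consists of generic combinations of the rows of $\Phi$. A helper sends each newcomer $\beta$ generic combinations of its core, and these downloads form the newcomer's core. Cores are therefore never polluted. A *tap* of a node is a further generic combination of its core. A *source tap* is a further generic combination of the rows of $\Phi$.

Given a set $K$ of $k$ nodes, group them by generation, with each initial node forming its own group. Denote the group sizes by $u_i$, and put $P=\sum_{i<j}u_iu_j$.

**Lemma 1.** *Let $z\le d$ be a positive integer with $z(d-z/2)\beta\ge B$, and put $\Lambda=(d-z)\beta$. The cores of $K$, together with $c_0$ source taps and $c_v$ taps of each node $v\notin K$, have coding vectors of rank at least*
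$$\min\Big\{B,\ (kd-P)\beta+c_0+\sum_{v\notin K}\min\{c_v,\Lambda\}\Big\}.$$

*Proof.* Form the acyclic graph with a vertex for the source, for every node past or present, and for a sink. Put in one unit edge per packet, direct the listed taps to the sink, and join $K$ to the sink by edges of infinite capacity. Routing along edge-disjoint paths is a specialization of the coefficients. So the rank is at least the smaller of $B$ and the min-cut [8].

Let $Z\supseteq K$ be the nodes on the sink side of a finite cut. If $|Z|>z$, the $z$ oldest nodes of $Z$ receive at least $\sum_{i=0}^{z-1}(d-i)\beta\ge B$ from outside $Z$.

Otherwise, the edges entering nodes of $Z$ have total capacity $|Z|d\beta$. At most $P\beta+z|Z\setminus K|\beta$ of this comes from within $Z$. The cut is then at least
$$(kd-P)\beta+|Z\setminus K|\Lambda+c_0+\sum_{v\notin Z}c_v,$$
which implies the claim. ∎

### B. Exact capacity for $k=t+1$

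In this subsection $k=t+1$, $t\ge4b+3$ and $d\ge5t$. Put
$$m=t-1,\qquad \eta=m-4b-\tfrac32,\qquad \Lambda=(d-3t)\beta,\qquad G=\alpha-d\beta.$$
Call a number $g$ *admissible* if

$$\frac{2t(m-b)}{\eta}\,\beta\ \le\ g\ \le\ (m-4b)\Lambda-\frac{t^2}2\beta.\tag{5}$$

**Proposition 3.** *Let $k=t+1$, $t\ge4b+3$ and $d\ge5t$.*

*(a) If $g=\min\{(1-b/m)G,\ (m-2b)\beta'\}$ is admissible, then*
$$C_p(b)=(kd-t)\beta+g.$$

*(b) If $G$ is admissible and $G\le(m-2b)\beta'$, then*
$$C_s(2b)=C_{\rm cut}=(kd-t)\beta+G.$$

*(c) If the hypotheses of (a) and (b) both hold, then*
$$C_p(b)=C_{\rm cut}-\frac{bG}{t-1},\qquad C_{\rm lin}(b)=C_{\rm cut}-\frac{2bG}{t-1}.$$

The following count will show that only collectors with group sizes $\{1,t\}$ are critical.

**Lemma 2.** *Let $g$ be admissible, $w=g/(m-b)$, and $e(u)=(h-u)^+\min\{uw,\Lambda\}$. Every partition of $k$ into parts $u_i\le t$, other than $\{1,t\}$, satisfies*
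$$\sum_ie(u_i)\ge g+(P-t)\beta.$$

*Proof.* Always $P-t\le t(t-1)/2$. We first merge the parts into two, of sizes $u\le k-u$, such that $u\ge2$ and $P-t\le2t(u-1)$.

If some part is at least $k/2$, merge all the others. Then $u\ge2$ and
$$P-t\le u(k-u)+\tbinom u2-t=(u-1)(t-u/2).$$
Otherwise some collection of parts has sum in $[k/3,2k/3]$. Then $u\ge k/3>2$, and $t(t-1)/2\le2t(t-2)/3\le2t(u-1)$.

The function $e$ is subadditive, and $2h-k=m-4b$. Hence
$$\sum_ie(u_i)\ge e(u)+e(k-u)\ge\nu\min\{uw,\Lambda\},\qquad\nu=\max\{h-u,\ m-4b\}.$$
By (5), $\nu\Lambda\ge g+(P-t)\beta$. Since (5) also gives $\eta w\ge2t\beta$, it remains to show that $\nu u\ge m-b+\eta(u-1)$.

For $u\ge2b+1$ this follows from
$$u(m-4b)=m-b+(u-1)(m-4b)-3b.$$
For $2\le u\le2b+1$, use
$$u(h-u)=m-b+(u-1)\Big(m-2b-u-\frac b{u-1}\Big).$$
The convex function $u+b/(u-1)$ is at most $2b+3/2$ at both ends of this interval, so the last bracket is at least $\eta$. ∎

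*Proof of Proposition 3.* **(a)** Apply Proposition 1 with $u=1$. Then $a=d$ and $\theta=1-1/d$. Since $db\ge m$, the minimum in (2) is $1/m$, and

$$C_p(b)\le(kd-t)\beta+(1-b/m)G.\tag{6}$$

With the first bound of Proposition 2, this proves the converse.

We now achieve $B=(kd-t)\beta+g$ for any admissible $g\le\min\{(1-b/m)G,(m-2b)\beta'\}$. Lemma 1 applies with $z=3t$, because $B\le2td\beta$ and $d\ge5t$. For $0\le r\le b$ put
$$w_r=\frac g{m-b-r}.$$
Then $w=w_0\le w_r\le w_b\le\min\{\beta',\Lambda\}$.

*The code.* An initial node stores its core and $g$ source taps. During collaboration, every newcomer sends $w_b$ fresh taps of its core to each other newcomer.

Newcomer $i$ declares two senders to be *in conflict* if a packet from one and a packet from the other have an inner product different from the one given by $\Gamma$. It selects a maximal set of disjoint conflicting pairs, say $r$ pairs, and discards these $2r$ senders. Every conflict involves a polluter. Thus the remaining set $S_i$ has $m-2r$ senders, no conflict, and at most $b-r$ polluters.

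The newcomer stores its core, the set $S_i$, and the first $w_r$ packets received from each member of $S_i$. Some of these packets may be wrong. They fit, because $m\ge2b$ gives
$$(m-2r)w_r\le\frac{mg}{m-b}\le G.$$

*Recovery.* Suppose that two runs, with files $\Phi$ and $\Phi'$, give the same contents on a $k$-set $K$. They have the same $\Gamma$ and the same sets $S_i$ for $i\in K$. Put $X=\Phi-\Phi'$. If a packet stored in $K$ is correct in both runs, its coding vector satisfies $\lambda X=0$. We show that $X=0$.

*Case 1: the group sizes are not $\{1,t\}$.* Let $i$ belong to a group of $u$ newcomers. At least $m-2r-2(b-r)=h-1$ members of $S_i$ are honest in both runs. Choose $(h-u)^+$ of them outside $K$, and $w$ stored packets from each.

A sender chosen by $y\le u$ members of the group supplies $yw$ taps, and $\min\{yw,\Lambda\}\ge(y/u)\min\{uw,\Lambda\}$. So the group contributes at least $e(u)$ to the sum in Lemma 1. An initial node contributes $g\ge e(1)$ source taps. By Lemmas 1 and 2, the packets that are correct in both runs have rank $B$. Hence $X=0$.

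*Case 2: $K$ consists of a whole generation and one more node $i$.* Here $P=t$. If $i$ is initial, its source taps and the cores of $K$ have rank $B$, and we are done.

Otherwise write $S=S_i$, and let $E,F\subseteq S$ be its polluters in the runs with $\Phi$ and $\Phi'$, respectively. Since $|S\setminus E|\ge m-b-r$, Lemma 1 shows that

$(*)$ the coding vectors of the cores of $K$ and of the packets that $i$ stores from $S\setminus E$ span $\mathbb R^B$.

The same holds for $S\setminus F$.

Let $\mu$ be the coding vector of a packet stored from a sender in $E\setminus F$. We claim that $\mu X\Phi^{\mathsf T}\lambda^{\mathsf T}=0$ for every $\lambda$ listed in $(*)$.

- If $\lambda$ belongs to a core, or to a sender outside $E\cup F$, then $\lambda\Phi=\lambda\Phi'$. So $X\Phi^{\mathsf T}\lambda^{\mathsf T}=(\Phi\Phi^{\mathsf T}-\Phi'\Phi'^{\mathsf T})\lambda^{\mathsf T}=0$.
- If $\lambda$ belongs to a sender in $F\setminus E$, the two stored packets are $\mu\Phi'$ and $\lambda\Phi$. Their senders are not in conflict, so $\mu\Phi'\Phi^{\mathsf T}\lambda^{\mathsf T}=\mu\Phi\Phi^{\mathsf T}\lambda^{\mathsf T}$.

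By $(*)$, we get $\mu X\Phi^{\mathsf T}=0$. Thus $\mu X$ is orthogonal to $\mu\Phi$, and
$$\|\mu\Phi'\|^2=\|\mu\Phi\|^2+\|\mu X\|^2.$$
Both $\|\mu\Phi'\|^2$ and $\|\mu\Phi\|^2$ equal $\mu\Gamma\mu^{\mathsf T}$, so $\mu X=0$. Now $X$ is annihilated by the coding vectors of the cores and of all packets stored from $S\setminus F$. These span $\mathbb R^B$, so $X=0$.

**(b)** We have $C_s(2b)\le C_{\rm cut}\le\alpha+t(d-1)\beta=(kd-t)\beta+G$, using the sequence $(1,t)$ in (1).

For achievability take $g=G$, with initial nodes as above. Each newcomer stores its core, the names of $m-2b$ responding senders, and $w_b$ taps from each of them. All packets are correct. For sizes $\{1,t\}$, Lemma 1 gives rank $(kd-t)\beta+g$ directly. For other sizes, the count of Case 1 applies.

**(c)** The value of $C_p(b)$ follows from (a) and (b). For linear codes, Proposition 1 gives (6) with $2b$ in place of $b$.

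To meet this bound, take $g=(1-b/m)G$, so that $w=G/m$, and use file size $(kd-t)\beta+(m-2b)w$. Work modulo a prime dividing none of the required minors, and omit $\Gamma$. Each newcomer stores its core and $w$ taps from each of the $m$ senders. In any two runs, at least $m-2b$ of these senders are honest in both. For sizes $\{1,t\}$, their packets and the cores have full rank by Lemma 1. For other sizes, Case 1 applies. ∎

**Corollary 1.** *Fix $t\ge4b+3$, $k=t+1$, $\alpha\ge\Delta>0$ and $\beta'\ge0$. As $d\to\infty$ with $d\beta=\Delta$,*
$$C_p(b)\to k\Delta+\min\Big\{\frac{t-1-b}{t-1}(\alpha-\Delta),\ (t-1-2b)\beta',\ (t-1-4b)\Delta\Big\}.$$

*Proof.* The upper bounds are (6) and Proposition 2. Every positive $g$ below the displayed minimum is admissible for large $d$, so the construction in (a) applies. If the minimum is zero, cores alone achieve $k\Delta-k^2\beta/2$ by Lemma 1. ∎

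### C. Other values of $k$

The preceding code pays for pollution in storage. The next one pays in bandwidth, and shows that (2) is nearly sharp for further values of $k$.

Put $f=b+\lfloor b^2/4\rfloor+1$, so that $f\ge2b$. We use the following result of Fan, Kosut and Wagner [7, Lemma 1 and Theorem 2]. For $t>f$ there is an integer $t\times(t-b)$ matrix, any $t-b$ rows of which are independent, with this property. If $t-b$ integer vectors are encoded with it and at most $b$ of the $t$ results are altered, then a decoder knowing the true inner products identifies at least $t-f$ results as correct. (Their vectors have positive entries, but the proof does not use this.)

**Proposition 4.** *Let $k=t+p$ with $1\le p<t-2f$. Fix $\alpha>\Delta$ and $\beta'$ such that*
$$\sigma=\frac{p(\alpha-\Delta)}{t-p-2f}$$
*satisfies $\sigma<\Delta$ and $\sigma\le\beta'$. As $d\to\infty$ with $d\beta=\Delta$, we have $C_{\rm cut}\to p\alpha+t\Delta$ and*
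$$\frac{bp(\alpha-\Delta)}{t-p}-o(1)\ \le\ C_{\rm cut}-C_p(b)\ \le\ \frac{bp(\alpha-\Delta)}{t-p-2f}+o(1).$$

*Proof.* Let $e'(u)=\min\{u(\alpha-\Delta),(t-f-u)^+\sigma\}$. Every partition of $k$ into parts $u_i\le t$ satisfies

$$\sum_ie'(u_i)\ge p(\alpha-\Delta).\tag{7}$$

Indeed, if two parts attain the second term of the minimum, they contribute at least $(2t-2f-k)\sigma=p(\alpha-\Delta)$. Otherwise, the parts attaining the first term have total size at least $k-t=p$.

Each term of (1) is at least $u_i\Delta+e'(u_i)-o(1)$, and the sequence $(p,t)$ gives at most $p\alpha+t\Delta$. This proves the limit of $C_{\rm cut}$. Proposition 1 with $u=p$ then gives the left inequality, since $\theta\to1$.

For the right inequality, maintain cores with only $\beta_0=(\Delta-\sigma)/d$ packets per link. In addition, each helper fills $\sigma/d$ *slots*. For each slot it encodes $t-b$ fresh taps with the above matrix, and sends the $j$th result to newcomer $j$. Each newcomer forwards its $\sigma$ slot packets to all the others. Using $\Gamma$, it then identifies at least $t-f$ correct packets in every slot.

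A newcomer stores its core, its own slot packets, the list of identified packets, and $\alpha-\Delta$ generic combinations of the identified packets. An initial node stores its core and $\sigma+\alpha-\Delta$ source taps. All stored packets are correct, so it suffices to bound the rank at a collector $K$.

A group of $u$ newcomers in $K$ holds $u$ packets of each slot, of which we retain $\min\{u,t-b\}$. We specialize its stored combinations so that they select $e'(u)$ further distinct slot packets, at most $(t-f-u)^+$ per slot. This can be done greedily, since in every slot each member has identified at least $t-f-u$ packets from outside the group.

At most $t-b$ packets of any slot are now in use. Their rows of the matrix are independent, so they act as taps of the slot's helper. The group thus supplies $\min\{u,t-b\}\sigma+e'(u)$ taps. An initial node supplies at least $\sigma+e'(1)$ source taps.

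Each helper supplies at most $kt\beta$ taps, so we discard at most $k^2t\beta$ taps by ignoring helpers in $K$. Apply Lemma 1 with $\beta_0$ in place of $\beta$, and with a fixed $z$ such that $z(\Delta-\sigma)>p\alpha+t\Delta$. For large $d$ its hypothesis holds, and $kt\beta\le(d-z)\beta_0$. Since $2(t-b)>k$, at most one group has more than $t-b$ members. By (7), the rank is therefore full for
$$B=k(\Delta-\sigma)+(k-b)\sigma+p(\alpha-\Delta)-k^2(t+1)\beta=p\alpha+t\Delta-b\sigma-o(1).\qquad∎$$

## VI. Interpretation of the analysis

**Example 1.** Take $t=9$, $k=10$, $d=54$, $\alpha=118$, $\beta=1$, $\beta'=11$ and $b=1$. The admissible interval $[50.4,\,67.5]$ contains both $G=64$ and $g=56$. Proposition 3 gives the following exact values.

| Faults per generation | Codes | Capacity |
|---|---|---|
| two selfish newcomers | all | $595=C_{\rm cut}$ |
| one polluter | all | $587$ |
| one polluter | linear | $579$ |

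By Proposition 1, pollution-free codes cannot exceed $579$ either. Requiring the newcomers to undo the effect of the polluters thus at least doubles the loss.

*One polluter against many selfish nodes.* Let $t\ge7$, $k=t+1$, $\beta=1$, $d=3t^2$, $\alpha=7t^2$ and $\beta'=8t$. Then $G=4t^2$ satisfies the hypotheses of Proposition 3(b) for $b=\lfloor(t-3)/4\rfloor$. So with $2b\ge t/2-3$ selfish newcomers per generation, the system still attains the fault-free cut $\alpha+t(d-1)$. By (6), a single polluter per generation costs at least $4t^2/(t-1)$.

*The loss can be a constant fraction.* Take $t=7b+1$, $k=t+1$, $\alpha=(3b+1)\Delta$ and $\beta'=\Delta$, and let $d\to\infty$ with $d\beta=\Delta$. The code of Proposition 3(b), with $g$ approaching $3b\Delta$, shows that $C_s(2b)$ and $C_{\rm cut}$ tend to $(10b+2)\Delta$. By Corollary 1, the limit of $C_p(b)$ is smaller by $3b\Delta/7$. This is at least $1/28$ of the min-cut, for every $b$.

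*The loss occurs at standard operating points.* Take $\beta=\beta'=1$ and $\alpha=d-k+2h$. This is an operating point of the second type in [3], for $h$ collaborating nodes. Let $t>20b$ be even and $k\ge3t/2$.

In (1), a group of size $u$ followed by $y$ further nodes falls short of $u\alpha$ by
$$u\,(2h-y-\max\{u,h\})^+\le h\min\{u,(h-y)^+\}.$$
These shortfalls sum to at most $h^2$, with equality when the last group has size $h$. Hence $C_{\rm cut}=k\alpha-h^2$. Proposition 1 with $u=t/2$ has $\theta\ge2/3$, and gives
$$C_p(b)\le k\alpha-t(2h-t)-\tfrac23b\big(\tfrac t2-4b\big)=C_{\rm cut}-\frac{b(t-20b)}3.$$

## VII. Practical considerations

Our codes establish capacities and are not designed for efficiency. Repair needs only linear combinations and consistency tests on inner products. However, the decoder of Proposition 3(a) is an exhaustive search, and the packet length grows with the number of generations to be supported.

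The upper bounds also apply to systems with unlimited lifetime, and to systems that must tolerate faulty helpers as well. They do not cover cryptographic checks against a computationally bounded adversary, secret randomness, or further rounds of communication.

## VIII. Related works

The closest work is that of Oggier and Datta [4], whose model and bound we have studied. Pawar, El Rouayheb and Ramchandran [9] introduced resiliency capacity for single repairs. Rashmi, Shah, Ramchandran and Kumar [10] gave optimal codes for errors and erasures at the extreme points of the single-repair trade-off. Fan, Kosut and Wagner [7] applied polytope codes to single repairs under attack. These three works have no collaboration phase.

Bounds below the min-cut are known for exact repair without faults [11], where they rely on restoring the lost content. We are not aware of an earlier bound of this kind for unrestricted functional repair with polluting newcomers.

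Polytope codes are due to Kosut, Tong and Tse [6], as is the principle of making a polluter choose between consistency and exposure. They showed on particular networks that linear codes can be suboptimal and that cut-set bounds can be loose. We use the formulation by Gram matrices and consistency graphs from [7]. Discarding both parties to a conflict is the player elimination idea of [12]. Attacks that simulate plausible data appear in Byzantine source coding [13]. The new ingredients here are the accounting (3)–(4) across generations and the storage codes that match it.

## IX. Conclusion

Polluting newcomers can force a system to waste storage or bandwidth in a way that the min-cut bound does not record. For deterministic one-round repair with honest helpers, we bounded this waste for $k>t$. We found it exactly for $k=t+1$ in the range of Proposition 3, and nearly exactly in the many-helper range of Proposition 4. The exact capacity for general $k$ remains open, as does the case in which helpers also pollute.
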